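# A Short Proof of the Regret Bound for Online Learning of Non-stationary Sequences

Claude

*Autonomous unpublished manuscript*

## Outline

- Online learning framework
- The regret upper bound of Monteleoni and Jaakkola, from Hölder's inequality and one explicit competitor
  - for arbitrary transition matrices
  - for `Fixed-share`, by the same argument
- The resulting bound $\frac12\log T+3$ on the regret of `Learn-`α
- Proof details, and comparison with earlier proofs

## Online Learning Framework

- A learner consults $n\ge2$ experts for $T\ge 2$ rounds. Expert $i$ has loss $L(i,t)\in[0,\infty)$ in round $t$. These numbers are arbitrary.
- The learner holds a distribution $p_t$ on the experts and pays
$$L(p_t,t)=-\log\sum_{i}p_t(i)e^{-L(i,t)}.$$
- Logarithms are natural. Relative entropy is $D(p\|q)=\sum_{j:p_j>0}p_j\log(p_j/q_j)$, possibly infinite. For $a,b\in[0,1]$, $D(a\|b)$ refers to the corresponding Bernoulli distributions.

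## Related Work

- Algorithms:
  - `Static-expert` [Littlestone and Warmuth, 1989]
  - `Fixed-share` [Herbster and Warmuth, 1998]
  - `Learn-`α [Monteleoni and Jaakkola, 2003]
  - an explicit grid of switching-rates with regret $\frac12\log T+\mathcal O(1)$ [de Rooij and van Erven, 2009]
- Earlier proofs of the upper bound, which combine Jensen's inequality with an identity for posterior transition counts:
  - for `Fixed-share` [Monteleoni and Jaakkola, 2003]
  - for arbitrary transition matrices [Monteleoni, 2003]
  - for exponential families of transitions [Koolen and de Rooij, 2013, Lemma 3]
- Related inequalities for hidden-variable models appear in [Kunstner et al., 2021, Proposition 1] and [Takeuchi and Barron, 2024, Lemma 13].
- The ingredients used here are classical:
  - log-convexity of sums of products [Kingman, 1961]
  - Hölder's inequality for homogeneous polynomials on stochastic matrices, which [Baum and Eagon, 1967] use to show that re-estimation increases likelihood
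  - relative entropy as a limit of Rényi divergences; see [van Erven and Harremoës, 2014]

## Algorithms

- Let $\Theta=(\theta_{ij})$ be a transition matrix, so that each row $\Theta_i$ is a probability vector. The Bayes learner starts from $p_1(i)=1/n$ and updates by
$$p_{t+1}(j)=e^{L(p_t,t)}\sum_i p_t(i)\,e^{-L(i,t)}\,\theta_{ij}.$$
  Its cumulative loss is $L_T(\Theta)=\sum_{t=1}^T L(p_t,t)$.
- `Fixed-share(`α`)`, for $\alpha\in[0,1]$, uses $1-\alpha$ on the diagonal and $\alpha/(n-1)$ elsewhere. Its cumulative loss is written $L_T(\alpha)$.

## Motivation

- The main step in the earlier proofs is to determine what the optimality of $\Theta^*$ implies about the posterior over expert sequences.
- The proof here omits that step. It forms no posterior, counts no transitions and never differentiates the loss.
- The theorems are due to Monteleoni and Jaakkola and are numbered as in their talk. Their Theorem 2, a lower bound, is a separate result that is neither used nor reproved here.

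## Regret

For any non-negative $n\times n$ matrix $A$, stochastic or not, define
$$F(A)=\frac1n\sum_{i_1,\dots,i_T}\ \prod_{t=1}^{T}e^{-L(i_t,t)}\prod_{t=1}^{T-1}A_{i_ti_{t+1}}.$$

- The weights $w_t=e^{-L_{t-1}(\Theta)}p_t$, with $L_0=0$, satisfy
$$w_1(i)=\frac1n,\qquad w_{t+1}(j)=\sum_i w_t(i)e^{-L(i,t)}\theta_{ij}.$$
  Unrolling this recursion in $e^{-L_T(\Theta)}=\sum_i w_T(i)e^{-L(i,T)}$ gives the usual forward formula
$$L_T(\Theta)=-\log F(\Theta).$$
- $F$ is a homogeneous polynomial of degree $T-1$ with non-negative coefficients. Hence
$$0\le A\le zB\ \text{ entrywise}\quad\Longrightarrow\quad F(A)\le z^{T-1}F(B).\tag{1}$$

## Technique for Regret Bounds

- Move from $\Theta^*$ *away* from $\Theta$, to a matrix $M$ chosen so that $\Theta^*$ is an entrywise geometric mean of $M$ and $\Theta$.
- Hölder's inequality,
$$\sum_s a_s^{\lambda}b_s^{1-\lambda}\le\Big(\sum_s a_s\Big)^{\lambda}\Big(\sum_s b_s\Big)^{1-\lambda}\qquad(a_s,b_s\ge0,\ \ 0<\lambda<1),\tag{2}$$
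  then says that if $F(\Theta)$ is small, $F(M)$ must be large.
- But $F(M)$ cannot be large, since $M$ with its rows normalized does not beat $\Theta^*$.

## Upper Bound on Regret

**Theorem 1:** *Let $\Theta^*$ minimize $L_T$ over all transition matrices. Then every transition matrix $\Theta$ satisfies*
$$L_T(\Theta)-L_T(\Theta^*)\le(T-1)\max_{1\le i\le n}D(\Theta_i^*\|\Theta_i).$$

**Corollary:** *Let $\alpha^*$ minimize $L_T(\alpha)$ over $[0,1]$. Then every $\alpha\in[0,1]$ satisfies*
$$L_T(\alpha)-L_T(\alpha^*)\le(T-1)\,D(\alpha^*\|\alpha).$$

The minimizers need not be unique and may lie on the boundary. Both statements are proved in full under Proof Details.

## Regret-Optimal Learning of α

Algorithm `Learn-`α:

- Run `Fixed-share` at rates $\alpha_1,\dots,\alpha_m$, and let $L(\alpha_j,t)$ be the loss of copy $j$ in round $t$.
- Weight the copies by the distribution $p_t(\alpha_j)\propto e^{-L_{t-1}(\alpha_j)}$. The cumulative loss is
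$$L_T^{top}=-\sum_{t=1}^T\log\sum_{j=1}^m p_t(\alpha_j)e^{-L(\alpha_j,t)}.$$

Monteleoni and Jaakkola's discretization, for $0<\delta<\log2$, is as follows. We fix the convention that $\frac12$ belongs to the grid.

- For $0<a\le b\le\frac12$, put $\rho(a,b)=\max_{x\in[a,b]}\min\{D(x\|a),D(x\|b)\}$.
- Start at $\alpha_1=1-e^{-\delta}$.
- While $\rho(\alpha_j,\frac12)>\delta$, choose $\alpha_{j+1}\in(\alpha_j,\frac12)$ with $\rho(\alpha_j,\alpha_{j+1})=\delta$. Such a point exists by continuity.
- Add $\frac12$ and the reflections $1-\alpha_j$. Let $m(\delta)$ be the size of the resulting grid.

## Upper Bound on Regret of `Learn-`α

**Theorem 3:** *For any rates $\alpha_1,\dots,\alpha_m$, and $\alpha^*$ as in the Corollary,*
$$L_T^{top}-L_T(\alpha^*)\le(T-1)\min_j D(\alpha^*\|\alpha_j)+\log m.$$
*For the grid above, $m(\delta)\le3+4/\sqrt\delta$, and the right side is at most $(T-1)\delta+\log m(\delta)$. With $\delta=1/(2T)$, it is at most $\frac12\log T+3$.*

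**Proof:** Let $W_t=\frac1m\sum_j e^{-L_t(\alpha_j)}$. Round $t$ costs $\log(W_{t-1}/W_t)$, and $W_0=1$. So for every $j$,
$$L_T^{top}=-\log W_T\le L_T(\alpha_j)+\log m.$$
The Corollary now gives the first claim.

To count the grid, take $0<a\le x\le b\le\frac12$. From $\log u\le u-1$,
$$D(x\|b)\le\frac{(b-x)^2}{b(1-b)}\le\frac{2(b-a)^2}{b}\le8\big(\sqrt b-\sqrt a\big)^2.$$
Each iteration therefore raises $\sqrt{\alpha_j}$ by at least $\sqrt{\delta/8}$. There are at most $2/\sqrt\delta$ iterations, and $m(\delta)\le3+4/\sqrt\delta$.

Every $x\in[0,1]$ has $\min_jD(x\|\alpha_j)\le\delta$. On $[0,\alpha_1]$ this holds because $D(x\|\alpha_1)\le D(0\|\alpha_1)=\delta$. It holds on $[\alpha_1,\frac12]$ by construction, and on $[\frac12,1]$ by reflection.

Finally, $\delta=1/(2T)$ gives $m(\delta)\le9\sqrt T$ and $(T-1)\delta<\frac12$, and $\frac12+\log9<3$. $\square$

## Summary

- One comparison with an explicit matrix replaces the stationarity equations for $\Theta^*$.
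- The same argument covers arbitrary transition matrices and `Fixed-share`, including boundary optima.
- The guarantee for `Learn-`α follows, with an explicit constant.

## Proof Details

**Proof of Theorem 1:** We may assume that $\theta_{ij}>0$ whenever $\theta^*_{ij}>0$, since otherwise the bound is infinite. For $\varepsilon>0$, put
$$M_{ij}=\theta^*_{ij}\left(\frac{\theta^*_{ij}}{\theta_{ij}}\right)^{\varepsilon},\qquad z_i=\sum_jM_{ij},\qquad z=\max_i z_i,$$
with $M_{ij}=0$ where $\theta^*_{ij}=0$. Then $\bar M=(M_{ij}/z_i)$ is a transition matrix, so $F(\bar M)\le F(\Theta^*)$. Also $M\le z\bar M$.

Since $(\theta^*_{ij})^{1+\varepsilon}=M_{ij}\,\theta_{ij}^{\varepsilon}$, each term of $F(\Theta^*)$ equals $a^\lambda b^{1-\lambda}$, where $\lambda=1/(1+\varepsilon)$ and $a,b$ are the corresponding terms of $F(M)$ and $F(\Theta)$. By (2) and then (1),
$$F(\Theta^*)^{1+\varepsilon}\ \le\ F(M)\,F(\Theta)^{\varepsilon}\ \le\ z^{T-1}F(\Theta^*)\,F(\Theta)^{\varepsilon}.$$
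Cancel $F(\Theta^*)>0$ and take logarithms:
$$L_T(\Theta)-L_T(\Theta^*)\le(T-1)\max_i\frac{\log z_i}{\varepsilon}.$$
Expanding $r^\varepsilon=1+\varepsilon\log r+\mathcal O(\varepsilon^2)$ gives $z_i=1+\varepsilon D(\Theta_i^*\|\Theta_i)+\mathcal O(\varepsilon^2)$. Let $\varepsilon\to0$. $\square$

**Proof of the Corollary:** The proof above uses optimality only in $F(\bar M)\le F(\Theta^*)$. Let $\Theta$ and $\Theta^*$ be the `Fixed-share` matrices for $\alpha$ and $\alpha^*$. Then $M$ is constant on the diagonal and constant off it, so $\bar M$ is also a `Fixed-share` matrix, and optimality of $\alpha^*$ supplies that inequality. In every row, $D(\Theta_i^*\|\Theta_i)=D(\alpha^*\|\alpha)$. $\square$

## Comparison of Proofs

- After the forward formula, the earlier route to Theorem 1 has four steps:
  1. Introduce the posterior over expert sequences under $\Theta^*$, and its expected transition counts $N_{ij}$.
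  2. Express the regret through this posterior, and bound it by $\sum_{i,j}N_{ij}\log(\theta^*_{ij}/\theta_{ij})$ using Jensen's inequality.
  3. Prove that $N_{ij}=\theta^*_{ij}\sum_kN_{ik}$. This requires differentiating the likelihood under the row constraints, on the face containing $\Theta^*$, or showing that $\Theta^*$ is fixed by re-estimation.
  4. Regroup by rows and use $\sum_{i,j}N_{ij}=T-1$.
- Here Hölder's inequality takes the place of step 2, and steps 1, 3 and 4 are gone. The cost is the definition of $M$ and a first-order expansion of its row sums, which involve only the two matrices.
- The Corollary is not a formal special case of Theorem 1, because $\alpha^*$ is optimal in a smaller class [Koolen and de Rooij, 2013, footnote 2].
  - The earlier route needs a second version of step 3, or a formulation through exponential families.
  - Here it is enough to observe that $\bar M$ stays in the class.
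- For a single interior switching-rate, the original proof is already short. The saving is greatest for the full result, which includes arbitrary matrices and boundary optima.
- The new argument does not use smoothness of $F$. It applies unchanged if the sum over expert sequences is replaced by a maximum, since (1) and (2) remain true.
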